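# A Multi-item Inventory Model with Overlapping Production Runs: The Price of Never Stopping

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study joint replenishment with finite production rates, backorders and concave production costs. Items may be produced in parallel, and the joint setup cost $A$ is charged only when an idle facility is restarted. Let $\rho_i$ be the fraction of time that item $i$ is in production, and let $V=\prod_{i=1}^n(1-\rho_i)$. The optimal cost stays bounded in $A$ exactly when $\sum_i\rho_i\ge1$. In that case the joint setup adds at most $O(n^3)\,V\min\{A,V\}$ to the average cost, provided that the individually optimal frequencies lie in a fixed range, the item costs are bounded, and the $\rho_i$ are bounded away from one. Equal lots with staggered starts achieve this. If the item costs also satisfy a uniform quadratic growth condition, then for most frequency vectors the bound is sharp up to a factor polynomial in $n$. This holds against every policy with bounded lots and inventories. The proof uses a covering lemma for random rotations of a high-dimensional torus, which we derive from a finite field Kakeya estimate.

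Keywords. inventory, multi-item, finite production rate, joint setup, concave production cost, staggering, Kakeya sets

## 1 Introduction

In the joint replenishment problem a family of items shares a major setup cost, and each item also has a minor setup cost of its own. The standard way to save on the major cost is to synchronize. All cycle times are made multiples of a basic cycle, so that many replenishments begin at the same moment.

The deterministic problem has a long history [see 1]. Power-of-two policies come within about 2% of the optimum [2], and an optimal dynamic policy can be approximated to any accuracy [3]. Dagpunar [4] corrected the basic cycle model for cycles in which nothing is ordered. These works treat replenishment as instantaneous. Bayındır, Birbil and Frenk [5] moved the problem to a production setting with finite rates, concave production costs and no capacity restriction between items. They describe the major setup as a cost of starting production, and their objective charges it once in every basic cycle.

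With finite rates, however, a run may begin while the run of another item is still under way. The facility then does not have to be started. This leads to the question of the present paper: *how much does the joint setup cost if it is paid only when production has actually stopped?* We have not found this question in the literature. Our main contributions are as follows.

◇ A threshold at total utilization one. Below it the optimal cost grows at least like $\sqrt A$. From the threshold on, the facility can be kept running forever (Theorem 4.1).

◇ A randomized staggering procedure. Let $V$ be the probability that independently phased items leave the facility idle at a given moment. For a fixed frequency range, utilizations bounded away from one and small $nV$, it removes all restarts at a relative extra cost of $O(n^2V^2)$. This holds for all concave production costs (Theorem 4.2).

◇ A lower bound showing that, for items with quadratic growth of cost around the optimum and for most frequency vectors in a fixed range, the order $V^2$ is correct up to a polynomial factor. Varying the lot sizes and the timing cannot improve it (Theorem 4.3 and Corollary 4.1).

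Costs and times that are avoided by keeping a machine set up or warm are known from discrete-time lot sizing on one machine [6–8]. Staggering has been used to reduce peak storage [9]. Our upper bound counts uncovered endpoints, a familiar device in the covering of a circle by random arcs [see 10].

The lower bound needs a linear flow on a torus to enter every translate of a box quickly. Related problems arise for lonely runners [11] and in the theory of filling times [12]. The latter is aimed at a fixed dimension and a shrinking target, whereas our dimension grows. We follow the strategy that Ordentlich, Regev and Weiss [13] used for random lattices: first cover most of the torus, then complete the cover with a Kakeya estimate that builds on [14]. The new step is to carry this out along the orbit of a single random rotation (Lemma A.1).

Section 2 describes the environment, and Section 3 measures the cost of disturbing a single item. Section 4 contains the multi-item results, and Section 5 evaluates the bounds numerically. The lower bound is proved in the two appendices.

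## 2 Environment

The items are those of [5]. Item $i$, $1\le i\le n$, has demand rate $\lambda_i>0$, production rate $\mu_i>\lambda_i$ and minor setup cost $a_i>0$. Its unit backorder cost is $b_i>0$ per unit time. Its production cost $c_i(\cdot)$ is continuous, increasing and concave, with $c_i(0)=0$. Under average costing, a unit from a lot of size $\lambda_i\ell$ is held at the rate

$$H_i(\ell):=h_i+r\,\frac{c_i(\lambda_i\ell)}{\lambda_i\ell},$$

where $h_i>0$ and $r\ge0$. Different items may be in production simultaneously. We write

$$\rho_i:=\frac{\lambda_i}{\mu_i},\qquad L:=\sum_{i=1}^n\rho_i,\qquad V:=\prod_{i=1}^n(1-\rho_i),\qquad \bar\rho:=\max_i\rho_i,\qquad \theta:=1-\bar\rho ,$$

and call $\rho_i$ the *utilization* of item $i$ and $L$ the *load*.

A *policy* specifies a sequence of lots for each item $i$. Lot $k$ has size $\lambda_i\ell_k>0$ and is produced during its *run* $[s_k,s_k+\rho_i\ell_k]$. The next run of the same item begins no earlier than the end of this one. Units are issued in the order of production. Lot $k$ therefore serves the *demand interval* $[u_{k-1},u_k]$, where $u_k=u_{k-1}+\ell_k$ and $u_0$ is arbitrary. Its *delay* is $d_k:=s_k-u_{k-1}$, which may have either sign.

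We require that $u_k\to\infty$ and that $\ell_k$ and $d_k$ are bounded. In other words, lots and net inventories are bounded. No periodicity is assumed.

The unit demanded at $u_{k-1}+x$ is produced at $s_k+\rho_ix$. Hence a lot with parameters $(\ell,d)$ costs

$$C_i(\ell,d):=a_i+c_i(\lambda_i\ell)+\lambda_i\int_0^\ell\Big\{H_i(\ell)\big((1-\rho_i)x-d\big)^++b_i\big(d-(1-\rho_i)x\big)^+\Big\}dx. \tag{2.1}$$

A *busy period* is a connected component of the union of all runs. Its left endpoint is a *restart*, and each restart costs $A$. This is our only change to the cost structure of [5]. If the major setup has to be repeated even on a running facility, the results below do not apply.

The cost up to time $t$ consists of the lots begun by time $t$ and the restarts up to time $t$. The average cost is the upper limit of this cost divided by $t$. We let $z(A)$ be its infimum over all policies, and $z(\infty)$ its infimum over policies with finitely many restarts. Clearly $z(A)\le z(\infty)$. Our object of study is $z(A)-z(0)$, the part of the optimal cost that is due to the joint setup.

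## 3 Single Item Production/Inventory Model

In this section we drop the subscript $i$. Relation (2.1) gives

$$\frac{\partial C}{\partial d}=\lambda\Big((H(\ell)+b)\min\Big\{\ell,\frac{d^+}{1-\rho}\Big\}-H(\ell)\ell\Big). \tag{3.1}$$

The best delay is therefore

$$D(\ell):=(1-\rho)\,\ell\,\frac{H(\ell)}{H(\ell)+b},$$

and substitution yields $C(\ell,D(\ell))=\ell\,\Phi(\ell)$, where

$$\Phi(T):=\frac{a+c(\lambda T)}{T}+\frac{\lambda b}{2}D(T). \tag{3.2}$$

This is the average cost function of [5]. It belongs to the $(S,T)$ rule with the best order-up-to level, that is, to $\ell_k=T$ and $d_k=D(T)$ for all $k$.

The function $\Phi$ is continuous and tends to infinity at $0$ and at $\infty$. We fix a minimizer $T^*$ and put $\Phi^*:=\Phi(T^*)$. Every lot costs at least $\ell\Phi^*$, and so $z(0)=\sum_i\Phi_i^*$.

Although $\Phi$ may be neither smooth nor unimodal, the classical sensitivity formula of the economic order quantity survives as an inequality. The proof uses supporting lines, as does the dual approach of [5].

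**Lemma 3.1** *The function $D$ is concave, increasing and Lipschitz with constant one. For every $T>0$ there are $w_1,w_2,w_3\ge0$ with sum $\Phi(T)$ such that*

$$\Phi(qT)\le w_1q^{-1}+w_2+w_3q\qquad\text{for all } q>0. \tag{3.3}$$

*In particular,*

$$\Phi(qT^*)\le\Big(1+\frac{(q-1)^2}{2q}\Big)\Phi^*. \tag{3.4}$$

Proof. We have

$$D(T)=\frac{1-\rho}{b}\Big(\frac1{bT}+\frac1{TH(T)}\Big)^{-1}.$$

The function $TH(T)=hT+rc(\lambda T)/\lambda$ is concave and increasing, and so is $(x,y)\mapsto(x^{-1}+y^{-1})^{-1}$ on the positive quadrant. Hence $D$ is concave and increasing. Since $0\le D(T)\le T$, its slopes lie in $[0,1]$.

A supporting line of a nonnegative, increasing, concave function on $(0,\infty)$ has nonnegative slope and intercept. Replacing $c(\lambda\,\cdot)$ and $D$ in (3.2) by their supporting lines at $T$ gives (3.3). For $T=T^*$, the right side of (3.3) is at least $\Phi^*$, with equality at $q=1$. Therefore $w_1=w_3\le\Phi^*/2$, and (3.4) follows. □

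For the lower bound we need an inequality in the other direction. Given $\kappa>0$, we call an item *$\kappa$-regular* if for every $T>0$

$$T\big(\Phi(T)-\Phi^*\big)\ge\kappa\Big(\frac T{T^*}-1\Big)^2\qquad\text{and}\qquad \lambda\min\{H(T),b\}\,(T^*)^2\ge\kappa. \tag{3.5}$$

**Example 3.1** *If $c(\cdot)$ is linear, then $H$ is constant and*

$$T(\Phi(T)-\Phi^*)=a\Big(\frac T{T^*}-1\Big)^2,\qquad a=\frac{\lambda(1-\rho)Hb}{2(H+b)}(T^*)^2 .$$

*The item is therefore $a$-regular.*

*If $c(Q)=\min_j\{\alpha_jQ+\beta_j\}$ is polyhedral and $T^*$ is unique, the item is $\kappa$-regular for some $\kappa>0$. To see this, put $\eta_j=h+r\alpha_j$ and $\tau_j=r\beta_j/\lambda$. Then $T(\Phi(T)-\Phi^*)$ is the minimum of the finitely many functions*

$$a+\beta_j+(\lambda\alpha_j-\Phi^*)T+\frac{\lambda(1-\rho)b}{2(\eta_j+b)}\Big(\eta_jT^2+\frac{b\tau_jT^2}{(\eta_j+b)T+\tau_j}\Big).$$

*Each of these is strongly convex on $[0,\infty)$ and positive, except that it may vanish at $T^*$. Each is therefore bounded below by a positive multiple of $(T-T^*)^2$. The second condition in (3.5) holds for small $\kappa$ because $H\ge h$.*

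**Lemma 3.2** *For a lot $(\ell,d)$ of a $\kappa$-regular item, put $x:=\ell/T^*-1$ and $y:=(d-D(\ell))/T^*$. Then its excess cost $e:=C(\ell,d)-\ell\Phi^*$ satisfies*

$$e\ge\kappa x^2+\frac\kappa2\min\{y^2,(1+x)|y|\}.$$

Proof. By (3.1), the derivative $\partial C/\partial d$ at $d=D(\ell)+t$ has the sign of $t$. Its absolute value is at least $\lambda\min\{H(\ell),b\}\min\{|t|,\ell\}$. For $\Delta\ge0$ we have $\int_0^\Delta\min\{t,\ell\}dt\ge\frac12\min\{\Delta^2,\ell\Delta\}$. The second condition in (3.5) now gives

$$C(\ell,d)-\ell\Phi(\ell)\ge\frac\kappa2\min\{y^2,(1+x)|y|\}.$$

Adding the first condition completes the proof. □

## 4 Multi-item Joint Replenishment Problem

We now restore the subscript $i$. Choose the unit of time and a number $K\ge1$ such that the optimal frequencies satisfy

$$v_i:=1/T_i^*\in[1,K],\qquad 1\le i\le n.$$

A *staggered policy* runs an $(S_i,T_i)$ rule for every item, each with its own phase. All upper bounds on $z(\cdot)$ in this section are obtained with such policies. We begin with the role of the load.

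**Theorem 4.1** *Let $\Lambda:=\sum_i\lambda_ih_ib_i/(h_i+b_i)$.*

*(i) If $L<1$, then $z(A)\ge(1-L)\sqrt{2A\Lambda}$.*

*(ii) If $L\ge1$, then $z(\infty)\le\frac12\big(K^{1/2}+K^{-1/2}\big)z(0)$.*

*(iii) If $L>1$, then $z(\infty)\le\Big(1+\dfrac{K^2\bar\rho}{2(L-1)}\Big)z(0)$.*

Proof. (i) Under any policy, item $i$ is in production for $\rho_it+O(1)$ time units of $[0,t]$. The facility is thus idle for at least $(1-L)t-O(1)$ time units, in intervals of bounded length. During an idle interval of length $g$, the net inventory of item $i$ falls at rate $\lambda_i$. Whatever its initial level, this costs at least $\lambda_ih_ib_ig^2/(2(h_i+b_i))$. Together with the restart at its end, the interval costs at least $A+\Lambda g^2/2\ge g\sqrt{2A\Lambda}$. Summing over the idle intervals proves the claim.

(ii) Give every item the cycle time $T=K^{-1/2}$ and place the runs back to back. Their total length is $LT\ge T$, so the facility never stops. The cost bound follows from (3.4).

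(iii) Let $m\ge1$ be the largest integer with $\bar\rho\,m(m-1)/2\le L-1$. Then $m^2\ge m(m+1)/2>(L-1)/\bar\rho$. Take the basic cycle $T=1/m$ and the multipliers $k_i=\lceil mT_i^*\rceil\le m$. Since $1\le k_iT/T_i^*\le1+K/m$, relation (3.4) bounds the relative extra cost by $K^2/(2m^2)$, as required.

It remains to choose the phases. Let $L_k$ be the load of the items with $k_i=k$. Distribute these items over $k$ groups, always adding the next item to a group of least load. The group loads differ by at most $\bar\rho$. Each is therefore at least $\omega_k/k$, where $\omega_k:=(L_k-(k-1)\bar\rho)^+$. Placed back to back, the runs of one group last at least $\omega_kT$.

Let group $g\in\{0,\dots,k-1\}$ begin its sequence of runs at the times

$$(g+jk+\omega_1+\dots+\omega_{k-1})T,\qquad j=0,1,2,\dots$$

For each basic cycle, the classes $k=1,\dots,m$ then cover consecutive intervals of lengths $\omega_kT$. Since $\sum_k\omega_k\ge L-\bar\rho\,m(m-1)/2\ge1$, the facility never stops. □

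By part (iii), for fixed $K$ and any fixed load above one, the relative cost of the joint setup vanishes as the utilizations become small, uniformly in $A$. In contrast, the value

$$z_n:=\min\Big\{\frac AT+\sum_{i=1}^n\Phi_i(k_iT):T>0,\ k_i\in\mathbb N\Big\}$$

computed in [5] is at least $\sqrt{2\theta A\Lambda}$ at every load, because $\sum_i\Phi_i(k_iT)\ge\theta\Lambda T/2$.

**Remark 4.1** *At light loads little is lost by synchronizing. If $L<1$, every staggered policy costs at least $\sqrt{1-L}\;z_n/\gamma$, where $\gamma=1/(\sqrt2\ln2)<1.021$.*

*Indeed, idle intervals are shorter than $T_{\min}=\min_iT_i$, so the policy costs at least $Z:=(1-L)A/T_{\min}+\sum_i\Phi_i(T_i)$. Put $q=(1-L)^{-1/2}$. Following Roundy [2], round each $qT_i$ on the logarithmic scale to the nearest number $2^{j+U}$, where $j\in\mathbb Z$ and $U$ is uniform on $[0,1]$. Each rounding factor and its reciprocal have mean $\gamma$. The rounded cycle times are multiples of the smallest one, and (3.3) gives $z_n\le\gamma qZ$.*

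At heavy loads Theorem 4.1 can be improved exponentially. Define

$$\nu:=V\sum_{i=1}^n\frac{v_i}{1-\rho_i}\le\frac{nKV}{\theta}. \tag{4.1}$$

This is the expected restart rate when the items follow their own optimal rules with independent phases. The following procedure makes such a schedule repeat before the first restart is due.

**Algorithm 4.1** Random staggering with period $P\ge2$

1. Solve the single item problems to obtain $v_i$, $1\le i\le n$.
2. Set $N_i=\lfloor Pv_i\rfloor$ and $T_i=P/N_i$.
3. Draw the phase of each item independently and uniformly from $[0,T_i)$.
4. Run the $(S_i,T_i)$ rules with these phases.

**Theorem 4.2** *For arbitrary concave production costs, the item costs under Algorithm 4.1 total at most $(1+P^{-2})z(0)$ per unit time. With probability at least $1-P\nu$, the facility never stops after an initial transient. Moreover,*

*(i) $z(A)-z(0)\le A\nu$ for every $A$;*

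*(ii) $z(\infty)-z(0)\le\nu^2z(0)$ if $\nu<1/2$;*

*(iii) $z(\infty)-z(0)\le2\sqrt K\,\nu^2z(0)$ if $L\ge1$.*

Proof. The ratio $q=T_i^*/T_i$ lies in $[1-1/P,1]\subset[1/2,1]$. The right side of (3.4) is unchanged when $q$ is replaced by $1/q$. Hence $\Phi_i(T_i)\le(1+P^{-2})\Phi_i^*$.

The schedule has period $P$, so we view it on a circle of length $P$. Apart from events of probability zero, a run of item $i$ causes a restart exactly when no other item is in production at its beginning. This has probability $\prod_{j\ne i}(1-\rho_j)$. The expected number of restarts per period is therefore

$$\sum_{i=1}^n\frac{N_iV}{1-\rho_i}\le P\nu.$$

By Markov's inequality there is no restart with probability at least $1-P\nu$, and then the runs cover the circle.

For (i), choose phases with at most $P\nu$ restarts per period and let $P\to\infty$. For (ii), let $P\uparrow1/\nu$. Part (iii) follows from (ii) when $\nu<1/2$. Otherwise Theorem 4.1(ii) bounds the relative extra cost by $\sqrt K/2\le2\sqrt K\nu^2$. □

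The bounds on $z(\infty)$ can also be applied to a subfamily. Once that subfamily keeps the facility running, the other items follow their own optimal rules.

One might expect a policy that looks ahead and adjusts individual lots to do much better than random phases. Our main result shows that, for regular items and most frequency vectors, the gain is limited.

**Theorem 4.3** *Fix utilizations $\rho_1,\dots,\rho_n\in(0,1)$ and $0<\epsilon<1$, and put $R:=16n/\theta$. There is a set $\mathcal G\subset\mathbb R^n$, invariant under integer translations and of measure at least $1-\epsilon$ in $[0,1)^n$, with the following property. For every family of $\kappa$-regular items with these utilizations and with $(v_1,\dots,v_n)\in\mathcal G\cap[1,K]^n$, and for every $0\le A\le\infty$,*

$$z(A)-z(0)\ge\min\Big\{\frac{\epsilon AV}{12R^3},\ \frac{\epsilon^2\kappa V^2}{10800\,KR^8}\Big\}.$$

The proof has two parts. In Appendix A we show that, for frequencies in $\mathcal G$, undisturbed items leave the facility idle within a time of order $R^3/(\epsilon V)$, *whatever their phases are*. To prevent this, some item must drift out of phase within that time. In Appendix B we bound the cost of such a drift.

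Combining Theorems 4.2 and 4.3 with (4.1) answers the question of the introduction.

**Corollary 4.1** *Under the assumptions of Theorem 4.3, suppose that $L\ge1$ and $\Phi_i^*\le\Gamma$ for all $i$. Then, for every $0\le A\le\infty$,*

$$\gamma_1\,n^{-8}\,V\min\{A,V\}\ \le\ z(A)-z(0)\ \le\ \gamma_2\,n^3\,V\min\{A,V\},$$

*where $\gamma_1,\gamma_2>0$ depend only on $\theta,K,\kappa,\Gamma$ and $\epsilon$.*

For an integer $K\ge2$, this covers at least a fraction $1-\epsilon$ of the frequency vectors in $[1,K]^n$. Up to polynomial factors, there are thus two regimes. For $A\le V$ it is best not to coordinate at all. For $A\ge V$ it is best never to stop, and the price is $V^2$. We do not claim that the powers of $n$ are sharp.

The exceptional set cannot be dropped. If all $T_i^*$ are equal and $L\ge1$, then $z(\infty)=z(0)$ by Theorem 4.1(ii). Regularity cannot be dropped either, because economies of scale can remove the price altogether.

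**Example 4.1** *Let $r=0$, so that $\Phi(T)=(a+c(\lambda T))/T+gT$ for a constant $g>0$. Put $T^*=\sqrt{a/g}$ and define*

$$c(\lambda T)=5gT^*T-a-gT^2\qquad\text{for }T^*\le T\le2T^*.$$

*Extend this function by its tangents at both ends. The result is concave and strictly increasing, and it vanishes at zero. The function $\Phi$ attains its minimum $5gT^*$ on all of $[T^*,2T^*]$. If every item is of this type, the rounding in Algorithm 4.1 costs nothing. Hence $z(\infty)=z(0)$ whenever $\nu<1/2$.*

## 5 Numerical Illustration

The test problems of [5] draw $\lambda_i$ uniformly from $[0.1,5]$ and $\mu_i-\lambda_i$ uniformly from $[0,5]$. Their mean utilization exceeds $1/2$, so their expected load exceeds $n/2$. Table 1 evaluates Theorem 4.2 for $\rho_i=1/2$ and $K=4$, where $\nu\le8n2^{-n}$. The entries come from the formulas and hold for all concave production costs.

| | $n=10$ | $n=25$ | $n=50$ |
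|---|---|---|---|
| Restart rate $\nu$ without coordination | $7.9\cdot10^{-2}$ | $6.0\cdot10^{-6}$ | $3.6\cdot10^{-13}$ |
| Relative price $z(\infty)/z(0)-1$ | $6.2\cdot10^{-3}$ | $3.6\cdot10^{-11}$ | $1.3\cdot10^{-25}$ |

Table 1: Upper bounds for $\rho_i=1/2$ and $K=4$.

A moderate period already gives most of the benefit. For $n=25$ and $P=100$, Algorithm 4.1 keeps the item costs within $0.01\%$ of $z(0)$. With probability above $0.999$, the resulting schedule never stops.

## APPENDIX

## A Covering the Torus by One Orbit

We use the following result of Ordentlich, Regev and Weiss [13, Corollary 2.9(i) in the arXiv version].

**Kakeya estimate.** *Let $p$ be a prime and $N\ge3$. If $E\subset\mathbb F_p^N$ contains a translate of each of at least a fraction $\beta$ of the two-dimensional subspaces, then $|E|/p^N\ge\beta e^{-2N/p}$.*

By Bertrand's postulate we can fix a prime $p$ with $8n/\theta\le p\le R$. In particular, $p\ge11$. Put

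$$J:=\Big\lceil\frac5{\epsilon V}\Big\rceil,\qquad M:=Jp^3\le\frac{6R^3}{\epsilon V}, \tag{A.1}$$

and consider in $\mathbb T^n=(\mathbb R/\mathbb Z)^n$ the box

$$B:=\prod_{i=1}^n\Big[\frac1p,\ 1-\rho_i-\frac1p\Big].$$

We call $\xi\in\mathbb T^n$ *good* if for every $\varphi\in\mathbb T^n$ there is an integer $0\le m<M$ with $\varphi+m\xi\in B$. The good points form a closed set. For reasons of volume, no point could be good if $M$ were smaller than $1/V$.

**Lemma A.1** *A uniformly distributed $\xi\in\mathbb T^n$ is good with probability at least $1-\epsilon$.*

Proof. Let $B':=\prod_i[1/p,\,1-\rho_i-3/p]$. Then $B'+[0,2/p]^n=B$ and

$$\operatorname{vol}B'\ge V\Big(1-\frac{4n}{p\theta}\Big)\ge\frac V2 .$$

Expand $\xi$ in base $p$ as

$$\xi=\frac yp+\frac w{p^2}+\frac{y'+\zeta}{p^3}.$$

Here $y,w,y'\in\{0,\dots,p-1\}^n$ and $\zeta\in[0,1)^n$ are independent and uniform. We identify $\{0,\dots,p-1\}$ with $\mathbb F_p$. We use only the integers

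$$m=s+s'p^2+jp^3,\qquad 0\le s,s'<p,\quad 0\le j<J,$$

all of which are smaller than $M$. Modulo one,

$$m\xi=\frac{sy+s'y'}p+g(s,s')+j\zeta+\frac{sy'}{p^3},\qquad g(s,s'):=\frac{sw}{p^2}+\frac{s\zeta}{p^3}+\frac{s'\zeta}p. \tag{A.2}$$

The term $sy'/p^3$ lies in $[0,1/p]^n$. The term $g(s,s')$ is not small, but it does not depend on $(y,y')$. We absorb it by treating $s$ and $s'$ as two additional coordinates. Let $\psi\in\mathbb T^n$ be uniform and independent of $\xi$, and define

$$E:=\Big\{(s,s',x)\in\mathbb F_p^{n+2}:\ \psi+\frac xp+g(s,s')+j\zeta\notin B'\ \text{ for all }0\le j<J\Big\}.$$

This set depends only on $(\psi,w,\zeta)$.

We first show that $E$ is small on average. For fixed $(s,s',x)$, the point $Z=\psi+x/p+g(s,s')$ is uniform and independent of $\zeta$. A nonzero integer multiple of $\zeta$ is uniform on $\mathbb T^n$. Hence the points $Z+j\zeta$, $0\le j<J$, are uniform and pairwise independent. By Chebyshev's inequality, they all miss $B'$ with probability at most $1/(J\operatorname{vol}B')$. Thus

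$$\mathbb E\Big[\frac{|E|}{p^{n+2}}\Big]\le\frac2{JV}. \tag{A.3}$$

Now suppose that $\xi$ is not good, and let $\varphi$ be a witness. Write $\varphi=\psi+x/p+f$ with $x\in\mathbb F_p^n$ and $f\in[0,1/p)^n$. Since $f+sy'/p^3\in[0,2/p]^n$, relation (A.2) shows that

$$(s,\ s',\ x+sy+s'y')\in E\qquad\text{for all }s,s'\in\mathbb F_p .$$

So $E$ contains a translate of the subspace spanned by $(1,0,y)$ and $(0,1,y')$.

Different pairs $(y,y')$ give different subspaces. These $p^{2n}$ subspaces make up a fraction

$$\frac{p^{2n}(p^2-1)(p-1)}{(p^{n+2}-1)(p^{n+1}-1)}\ge(1-p^{-2})(1-p^{-1})\ge\frac9{10}$$

of all two-dimensional subspaces of $\mathbb F_p^{n+2}$.

Let $\pi$ be the conditional probability, given $(\psi,w,\zeta)$, that $\xi$ is not good. Under this conditioning $E$ is fixed and $(y,y')$ is uniform. The Kakeya estimate therefore applies with $\beta=9\pi/10$. As $2(n+2)/p\le3/4$, it gives

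$$\frac{|E|}{p^{n+2}}\ge\frac9{10}e^{-3/4}\pi\ge\frac25\pi .$$

Taking expectations and using (A.3), we obtain $\mathbb E[\pi]\le5/(JV)\le\epsilon$. □

## B Proof of Theorem 4.3

Let $\mathcal G$ be the set of vectors that are good modulo one. It has the required measure by Lemma A.1. Take a family as in the theorem and an arbitrary policy. Divide time into the windows $[jM,(j+1)M)$, discarding finitely many so that the demand in each remaining window is served by lots.

We *attach* a lot to a window if its run or its demand interval meets that window. In the notation of Lemma 3.2, both intervals have length at most $(1+x)T_i^*\le1+x$. A lot is therefore attached to at most $4+2(1+x)/M\le5+x$ windows. Let it pay $e/(5+x)$ to each of them. Its payments total at most its excess cost $e$. Put

$$\delta:=\frac{\kappa}{300Kp^2M}.$$

**Lemma B.1** *A window $W$ that receives less than $\delta$ in total contains an endpoint of a busy period.*

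Proof. Fix an item $i$. If $|x|\ge1/2$, then $x^2/(5+x)\ge1/22$. By Lemma 3.2, every lot attached to $W$ therefore has $|x|<1/2$, and it pays at least $e/6$. Applying Lemma 3.2 again to the attached lots of item $i$ gives

$$\sum_kx_k^2<\frac1{50Kp^2M},\qquad \min\Big\{y_k^2,\frac{|y_k|}2\Big\}<\frac1{25p^2}. \tag{B.1}$$

In particular $|y_k|<1/(5p)$. By the Lipschitz property in Lemma 3.1,

$$|d_k-D_i(T_i^*)|\le(|x_k|+|y_k|)T_i^*\le T_i^*. \tag{B.2}$$

The lot that serves the demand at the midpoint of $W$ is attached to $W$. It has $\ell\le3/2$ and $|d|\le2$, so its run begins within distance $4$ of the midpoint. Since $M>8$, the window contains a busy instant.

We next find an idle instant. The lots of item $i$ whose runs meet $W$ are consecutive. Renumber them $1,\dots,N$, and let $u$ be the beginning of the first one's demand interval. By (B.2),

$$\frac{N-1}2T_i^*-2T_i^*\le s_N-s_1\le M+\frac32T_i^* .$$

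Hence $N\le2KM+8\le3KM$. The Cauchy–Schwarz inequality and (B.1) now yield

$$\sum_{k=1}^N|x_k|\le\sqrt{\frac3{50p^2}}<\frac1{4p}.$$

Put $t_i:=u+D_i(T_i^*)$. Since $s_k=u+\ell_1+\dots+\ell_{k-1}+d_k$, relation (B.2) gives

$$\big|(s_k-t_i)v_i-(k-1)\big|\le\sum_{l\le k}|x_l|+|y_k|<\frac1{4p}+\frac1{5p}.$$

Measured in units of $T_i^*$, the length of run $k$ differs from $\rho_i$ by less than $1/(4p)$. Consequently, item $i$ can be in production at $t\in W$ only if

$$(t-t_i)v_i\in\mathbb Z+\Big(-\frac1p,\ \rho_i+\frac1p\Big). \tag{B.3}$$

This holds for every item. Write $W=[jM,(j+1)M)$ and set $\varphi_i:=(jM-t_i)v_i-\rho_i$. Because $v$ is good modulo one, there is an integer $0\le m<M$ with $\varphi+mv\in B$. At the instant $t=jM+m\in W$ we then have

$$(t-t_i)v_i\in\mathbb Z+\Big[\rho_i+\frac1p,\ 1-\frac1p\Big]\qquad\text{for all }i.$$

By (B.3) the facility is idle at $t$. Since $W$ contains both a busy and an idle instant, it contains an endpoint of a busy period. □

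We can now finish the proof. Lots and delays are bounded, so the lots begun by time $t$ cost $z(0)t+O(1)$ plus their excess costs. These lots include all lots attached to the first $t/M-O(1)$ windows. By Lemma B.1, each of these windows receives at least $\delta$ or contains an endpoint of a busy period. Each busy period has at most two endpoints and costs $A$. For finite $A$, the average cost is therefore at least

$$z(0)+\frac1M\min\Big\{\frac A2,\ \delta\Big\}.$$

If the policy has finitely many restarts, all but finitely many windows receive at least $\delta$. The same bound thus holds for $A=\infty$. Substituting (A.1) and $p\le R$ gives the inequality of Theorem 4.3. □

## References

[1] Goyal, S.K. and A.T. Satir. Joint replenishment inventory control: deterministic and stochastic models. *European Journal of Operational Research*, 38:2–13, 1989.

[2] Roundy, R. 98%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems. *Management Science*, 31:1416–1430, 1985.

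[3] Segev, D. Near-optimal dynamic policies for joint replenishment in continuous/discrete time. *Mathematics of Operations Research*, doi:10.1287/moor.2025.1092. arXiv:2506.18491.

[4] Dagpunar, J.S. Formulation of a multi-item single supplier inventory problem. *Journal of the Operational Research Society*, 33:285–286, 1982.

[5] Bayındır, Z.P., Birbil, Ş.İ. and J.B.G. Frenk. A multi-item inventory model with joint setup and concave production costs. ERIM Report ERS-2004-044-LIS, Erasmus University Rotterdam, 2004.

[6] Karmarkar, U.S., Kekre, S. and S. Kekre. The dynamic lot-sizing problem with startup and reservation costs. *Operations Research*, 35:389–398, 1987.

[7] Vanderbeck, F. Lot-sizing with start-up times. *Management Science*, 44:1409–1425, 1998.

[8] Toy, A.Ö. and E. Berk. Dynamic lot sizing problem for a warm/cold process. *IIE Transactions*, 38:1027–1044, 2006.

[9] Anily, S. Multi-item replenishment and storage problem (MIRSP): heuristics and bounds. *Operations Research*, 39:233–243, 1991.

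[10] Dvoretzky, A. On covering a circle by randomly placed arcs. *Proceedings of the National Academy of Sciences of the USA*, 42:199–203, 1956.

[11] Henze, M. and R.-D. Malikiosis. On the covering radius of lattice zonotopes and its relation to view-obstructions and the lonely runner conjecture. arXiv:1609.01939, 2016.

[12] Dumas, H.S. and S. Fischler. Filling times for linear flow on the torus with truncated Diophantine conditions: a brief review and new proof. *Qualitative Theory of Dynamical Systems*, 21, 2022.

[13] Ordentlich, O., Regev, O. and B. Weiss. New bounds on the density of lattice coverings. *Journal of the American Mathematical Society*, 35:295–308, 2022. arXiv:2006.00340.

[14] Kopparty, S., Lev, V.F., Saraf, S. and M. Sudan. Kakeya-type sets in finite vector spaces. *Journal of Algebraic Combinatorics*, 34:337–355, 2011.
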